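# An Absolute Step Radius for Backtracking-Free Line Search in Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the step radius in the adaptive strategy of Dai, Zhang and Zhou can be fixed once and for all. For trace minimization we prove that it can. One explicit radius gives convergence for every symmetric matrix, dimension, block size and starting point. The largest such radius has order $\sqrt{\eta\kappa}$, where $\eta$ is the Armijo parameter and $\kappa\le 1/2$ is the angle constant of the search directions. The proof rests on a potential against which the errors of the quadratic model telescope. We also treat preconditioned directions, and show that a Hartree term rules out a radius independent of the matrix.

## 1. Introduction

The minimization problem
$$\min_{U\in\mathbb R^{d\times N},\ U^TU=I_N}E(U)\tag{1.1}$$
with an orthogonally invariant energy underlies direct methods in electronic structure calculations. Its basic instance is
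$$E_A(U)=\tfrac12\operatorname{tr}(U^TAU),\qquad A=A^T,\tag{1.2}$$
whose stationary points are the invariant subspaces of $A$.

Convergence proofs for line search methods usually rely on a decrease of the energy, or of a running average of it, which backtracking enforces [1, 14]. For (1.2), one may instead use a bound on the spectrum [3] or an exact line search [2]. Step sizes taken from the second order model are studied in [6, 12], where the global analysis or the energy reduction again rests on backtracking. A bound on the step length stabilizes the Barzilai–Borwein method for strongly convex functions, with a bound that depends on the function [5]. More is known when $N=1$. Large gradient steps are analyzed in [11], and the ratio of the actual to the predicted decrease is exactly $1/(1+\|S\|^2)$ for a step $S$ [4]. This identity is the closest precedent for our work. It fails for blocks, where the ratio can be negative.

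Dai, Zhang and Zhou [7] remove backtracking altogether. They apply the Armijo test to the second order model and restrict each step to a radius $\vartheta_n$. Their theorem asserts that suitable radii exist, and its proof defines them through the energies at trial points. Their computations, however, use $\vartheta_n=0.2$ for all systems, with $N$ ranging from 15 to 3116. The radius bounds an angle, so it has no units. We therefore ask whether a single radius can serve all problems, and what determines its size.

We answer this question for (1.2). Let $\alpha$ be the memory parameter of the test, and let $\kappa$ bound from below the cosine between the search direction and the negative gradient. We prove that the method converges for all $A$, $d$ and $N$ whenever
$$\vartheta\le 0.2\sqrt{(1-\alpha)\,\kappa\,\min\{2\eta,1\}} .\tag{1.3}$$
No eigenvalue gap or norm of $A$ enters. The radius may even be imposed in the spectral norm, which permits steps up to $\sqrt N$ times longer. Conversely, if $\kappa\le1/2$ and $\vartheta\ge3\sqrt{\eta\kappa}$, the method can cycle on a $6\times6$ diagonal matrix. To our knowledge, both statements are new.

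The main difficulty is that no fixed radius makes the model reliable at every step. We show instead that it is reliable in sum along every path.

Section 2 fixes the notation and recalls the method. Section 3 contains the error estimate, the convergence theorem and the periodic orbits. Section 4 deals with preconditioning and nonlinear energies, and Section 5 lists what remains open. One proof is deferred to Appendix A.

## 2. Preliminary

### 2.1. Setting

Let $1\le N<d$. We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and denote the Frobenius and spectral norms by $\|\cdot\|$ and $\|\cdot\|_2$. We regard (1.1) as a problem on the Grassmann manifold $\mathcal G^N$, whose tangent vectors at $U$ are the matrices $S$ with $U^TS=0$. Put
$$P=UU^T,\qquad P^\perp=I-P,\qquad R=\nabla_GE(U).$$
The step $S$ leads to an orthonormal basis $U_+$ of the range of $U+S$, as with the QR or the polar retraction. The model and its error are
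$$m(U,S)=\langle R,S\rangle+\tfrac12\nabla_G^2E(U)[S,S],\qquad \operatorname{err}(U,S)=E(U_+)-E(U)-m(U,S).\tag{2.1}$$

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $A$, so that $E_*=\frac12(\lambda_1+\dots+\lambda_N)$ is the minimum of $E_A$. For $E=E_A$ and $H=U^TAU$ we have [8]
$$R=AU-UH,\qquad \nabla_G^2E(U)[S,S]=\operatorname{tr}(S^TAS)-\operatorname{tr}(S^TSH).\tag{2.2}$$

After multiplying $U$ and $S$ on the right by the same orthogonal matrix, we may assume that $S^TS$ is diagonal. Let $u_i$ be the columns of $U$. Write the nonzero columns of $S$ as $\tau_iq_i$, with $\tau_i>0$ and orthonormal $q_i$. Sums over $i$ run over these columns. Set
$$c_i=(1+\tau_i^2)^{-1/2},\quad s_i=\tau_ic_i,\quad \gamma_i=q_i^TAu_i,\quad b_i=q_i^TAq_i-u_i^TAu_i.$$
The step replaces $u_i$ by $c_iu_i+s_iq_i$. Hence, for $E=E_A$,
$$E(U_+)-E(U)=\sum_i c_i^2\big(\tau_i\gamma_i+\tfrac12\tau_i^2b_i\big),\qquad m(U,S)=\sum_i\big(\tau_i\gamma_i+\tfrac12\tau_i^2b_i\big).\tag{2.3}$$

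### 2.2. The adaptive line search method

The following is the method of [7] with a constant radius. The reference value $\mathcal C_n$ is that of Zhang and Hager [14]. The symbol $|\cdot|$ stands for either the Frobenius norm, as in [7], or the spectral norm. We abbreviate $E_n=E(U_n)$ and $R_n=\nabla_GE(U_n)$.

**Algorithm 1.** Choose $\eta\in(0,1)$, $\alpha\in[0,1)$, $t_{\min}\in(0,1]$, $\vartheta>0$ and $U_0$. Set $\mathcal C_0=E_0$ and $Q_0=1$. For $n=0,1,\dots$, while $R_n\ne0$:

1. *Initialize.* Choose a tangent $D_n$ with $\langle R_n,D_n\rangle<0$ and a guess $t_n^{\rm initial}\in[0,\infty]$. Set $t_n=\min\{\max\{t_n^{\rm initial},t_{\min}\},\vartheta/|D_n|\}$.
2. *Estimate.* Compute
$$\zeta_n=\frac{E_n-\mathcal C_n+m(U_n,t_nD_n)}{t_n\langle R_n,D_n\rangle}.$$
3. *Judge and improve.* Let $h_n=\nabla_G^2E(U_n)[D_n,D_n]$. If $\zeta_n<\eta$, reset
$$t_n=\begin{cases}\min\{-\langle R_n,D_n\rangle/h_n,\ \vartheta/|D_n|\},&h_n>0,\\ \vartheta/|D_n|,&h_n\le0.\end{cases}\tag{2.4}$$
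4. *Update.* Take the step $S_n=t_nD_n$ to $U_{n+1}$. Set $Q_{n+1}=\alpha Q_n+1$ and $\mathcal C_{n+1}=(\alpha Q_n\mathcal C_n+E_{n+1})/Q_{n+1}$.

With $t_n^{\rm initial}=\infty$, $\eta=1/2$ and $\alpha=0$, the step size always equals (2.4). This is the *Hessian based step* of [6] without backtracking. Statements about limits below refer to runs that do not stop at a stationary point.

Define
$$g_n=-\langle R_n,S_n\rangle>0,\qquad \bar{\mathcal C}_n=\max\{\mathcal C_n,E_n\},\qquad \beta=(1-\alpha)\min\{\eta,\tfrac12\}.$$
The maximum is needed because a test on the model does not guarantee $E_n\le\mathcal C_n$.

**Lemma 2.1.** *For any $C^2$ energy,*
$$\bar{\mathcal C}_{n+1}\le\bar{\mathcal C}_n-\beta g_n+|\operatorname{err}(U_n,S_n)|.\tag{2.5}$$
*If also $-\langle R_n,D_n\rangle\ge\kappa\|R_n\|\|D_n\|$, $\|D_n\|\ge\|R_n\|$ and $h_n\le L\|D_n\|^2$ with $\kappa,L>0$, then*
$$g_n\ge\kappa\|R_n\|\min\{t_{\min}\|R_n\|,\ \vartheta,\ \kappa\|R_n\|/L\}.\tag{2.6}$$

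*Proof.* An accepted step satisfies $E_n+m(U_n,S_n)\le\mathcal C_n-\eta g_n$. A step given by (2.4) satisfies $m(U_n,S_n)\le-g_n/2$. In both cases,
$$E_{n+1}\le\bar{\mathcal C}_n-\min\{\eta,\tfrac12\}g_n+|\operatorname{err}(U_n,S_n)|.$$
Now $\mathcal C_{n+1}$ is a convex combination of $\mathcal C_n$ and $E_{n+1}$, in which $E_{n+1}$ has weight $1/Q_{n+1}\in[1-\alpha,1]$. This proves (2.5).

Every step satisfies at least one of
$$t_n\ge t_{\min},\qquad \|S_n\|\ge\vartheta,\qquad g_n=\langle R_n,D_n\rangle^2/h_n.\tag{2.7}$$
These cases give the three terms of (2.6). ∎

The argument of [7] bounds the error in (2.5) by a fraction of $g_n$ at each step. For a fixed radius, no such bound holds for all matrices.

**Example 2.2.** Let
$$A=\begin{pmatrix}0&\epsilon\\ \epsilon&4\end{pmatrix}\oplus\begin{pmatrix}0&2\epsilon\\ 2\epsilon&-1\end{pmatrix},\qquad U_0=(e_1,e_3),\qquad D_0=-R_0=-\epsilon(e_2,2e_4).$$
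Then $h_0=0$. The Hessian based step is $S_0=-\tau(e_2,2e_4)$, where $\tau>0$ depends on $\vartheta$ but not on $\epsilon>0$, and $\zeta_0=1$. As $\epsilon\to0$ we have $g_0\to0$, whereas (2.3) gives
$$E_1-E_0\to\frac{2\tau^2}{1+\tau^2}-\frac{2\tau^2}{1+4\tau^2}>0.$$
Thus, for every radius, an accepted gradient step can raise the energy.

## 3. Absolute step radius

In this section $E=E_A$.

### 3.1. Accumulated error of the model

Let $\Pi_\mu$ be the spectral projector of $A$ for $(-\infty,\mu]$, and put $\partial_\mu X=\Pi_\mu X-X\Pi_\mu$. The map $\partial_\mu$ obeys the product rule and sends symmetric matrices to skew-symmetric ones. With entries taken in an orthonormal eigenbasis of $A$, define
$$\mathcal B(X,Y)=\sum_{a,b}|\lambda_a-\lambda_b|X_{ab}Y_{ab}=\int_{\lambda_1}^{\lambda_d}\langle\partial_\mu X,\partial_\mu Y\rangle\,d\mu,\tag{3.1}$$
and write $\mathcal B(X)=\mathcal B(X,X)$. Our potential is
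$$\Phi(U)=\tfrac14\mathcal B(UU^T).$$
The quantity $\frac12\|\partial_\mu P\|^2$ is known as the variance of the number of particles below the level $\mu$ in a determinantal state (see [13]). The algorithm never computes $\Phi$.

Let $\hat S=SU^T+US^T$, so that $\hat S^2=SS^T+US^TSU^T$. We fix one of the two quantities
$$\ell(U,S)=\|R\|\,\|S\|\qquad\text{or}\qquad \ell(U,S)=\|A^{-1/2}R\|\,\|A^{1/2}\hat S\|.\tag{3.2}$$
We call them the *Euclidean choice* and the *energy choice*. The latter requires $A\succ0$. For both, $|\langle R,SW\rangle|\le\|W\|_2\,\ell(U,S)$ for all $W\in\mathbb R^{N\times N}$.

**Lemma 3.1.**

1. *We have $0\le\Phi(U)\le E(U)-E_*$.*
2. *If $Y$ is symmetric and $Y^2\preceq\hat S^2$, then $|\mathcal B(P,Y)|\le2\ell(U,S)$.*

*Proof.* Let $P_*$ project onto the first $N$ eigenvectors of $A$, and let $k=\min\{N,\operatorname{rank}\Pi_\mu\}=\operatorname{tr}(\Pi_\mu P_*)$. The matrix $U^T\Pi_\mu U$ has rank at most $k$. Its $k$ largest eigenvalues $p_j$ lie in $[0,1]$, so
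$$\|\partial_\mu P\|^2=2\sum_{j\le k}p_j(1-p_j)\le2\sum_{j\le k}(1-p_j)=2\operatorname{tr}\big(\Pi_\mu(P_*-P)\big).$$
Since $\int_{\lambda_1}^{\lambda_d}\Pi_\mu\,d\mu=\lambda_dI-A$, integration gives $\mathcal B(P)\le4(E(U)-E_*)$.

For the second claim, $AP-PA=RU^T-UR^T$ implies
$$|\mathcal B(P,Y)|\le\sum_{a,b}|(RU^T-UR^T)_{ab}|\,|Y_{ab}|.$$
For the Euclidean choice, use $\|RU^T-UR^T\|=\sqrt2\|R\|$ and $\|Y\|\le\|\hat S\|=\sqrt2\|S\|$. For the energy choice, the symmetry of $Y$ bounds the sum by
$$2\sum_{a,b}|(RU^T)_{ab}|\,|Y_{ab}|\le2\|A^{-1/2}R\|\,\|A^{1/2}Y\|,$$
and $\|A^{1/2}Y\|^2=\operatorname{tr}(AY^2)\le\operatorname{tr}(A\hat S^2)$. ∎

We can now state the central estimate. It holds for arbitrary steps, including ascent steps.

**Theorem 3.2.** *If $\|S\|_2\le\vartheta\le1/5$, then*
$$|\operatorname{err}(U,S)|\le\vartheta^2\Big(8\,\ell(U,S)+6\big(\Phi(U_+)-\Phi(U)\big)\Big).\tag{3.3}$$
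*Consequently, along any path $U_0,\dots,U_k$ of such steps,*
$$\sum_{n<k}|\operatorname{err}(U_n,S_n)|\le\vartheta^2\Big(8\sum_{n<k}\ell(U_n,S_n)+6(E_k-E_*)\Big).$$

*Proof.* Write $\ell=\ell(U,S)$ and $\partial=\partial_\mu$.

*Step 1: the error as a commutator.* By (2.3),
$$-\operatorname{err}(U,S)=\sum_is_i^2\tau_i\gamma_i+\tfrac12\sum_is_i^2\tau_i^2b_i.$$
The first sum is $\langle R,SW\rangle$ for a diagonal $W$ with $\|W\|_2\le\vartheta^2$. With $Z=\sum_is_i\tau_iq_iu_i^T$, the second sum is
$$\operatorname{tr}\big(A(ZZ^T-Z^TZ)\big)=\sum_{a,b}(\lambda_a-\lambda_b)Z_{ab}^2.$$
Therefore
$$|\operatorname{err}(U,S)|\le\vartheta^2\ell+\tfrac12\mathcal B(Z).\tag{3.4}$$

*Step 2: $Z$ in terms of $\Delta=U_+U_+^T-P$.* Put
$$J_i=u_iu_i^T+q_iq_i^T,\qquad K_i=c_i(q_iu_i^T+u_iq_i^T)+s_i(q_iq_i^T-u_iu_i^T).$$
The $J_i$ are mutually orthogonal projectors that commute with $P$. Moreover,
$$K_i^2=J_i,\qquad \Delta=\sum_is_iK_i,\qquad \hat S^2=\sum_i\tau_i^2J_i.$$
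The function $f(x)=x|x|/(1-x^2)$ is odd and satisfies $f(s_i)=\tau_i^2$. Hence
$$X:=f(\Delta)=\sum_i\tau_i^2K_i,\qquad Z=P^\perp XP.$$

The eigenvalues $x_j$ of $\Delta$ satisfy $|x_j|\le\vartheta/\sqrt{1+\vartheta^2}$, and $|f'|\le2\vartheta(1+\vartheta^2)^{3/2}$ on that interval. In an eigenbasis of $\Delta$, the entries of $\partial X$ are $(\Pi_\mu)_{jk}(f(x_k)-f(x_j))$. This gives the standard commutator bound (cf. [10])
$$\|\partial X\|^2\le4\vartheta^2(1+\vartheta^2)^3\|\partial\Delta\|^2.\tag{3.5}$$

By the product rule,
$$\partial Z=P^\perp(\partial X)P-(\partial P)XP+P^\perp X(\partial P).$$
The first term is an off-diagonal block of a skew-symmetric matrix, so its norm is at most $\|\partial X\|/\sqrt2$. The third term has the same norm as $(\partial P)XP^\perp$. The norms of the last two terms thus add up to at most $\sqrt2\|(\partial P)X\|$. Using $(x+y)^2\le\frac54x^2+5y^2$, we obtain
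$$\|\partial Z\|^2\le\tfrac58\|\partial X\|^2+10\|(\partial P)X\|^2.\tag{3.6}$$

*Step 3: the last term of (3.6).* The matrix $X^2=\sum_i\tau_i^4J_i$ commutes with $P$. Hence $Y=(2P-I)X^2$ is symmetric, and $Y^2=\sum_i\tau_i^8J_i\preceq\vartheta^6\hat S^2$. Applying $\partial$ to $2Y=(2P-I)X^2+X^2(2P-I)$ yields
$$\partial Y=(\partial P)X^2+X^2(\partial P)+P\,\partial(X^2)\,P-P^\perp\partial(X^2)\,P^\perp.$$
Since $P(\partial P)P=P^\perp(\partial P)P^\perp=0$, the last two terms are orthogonal to $\partial P$. Thus $\langle\partial P,\partial Y\rangle=2\|(\partial P)X\|^2$. Lemma 3.1, applied to $Y/\vartheta^3$, gives
$$\int_{\lambda_1}^{\lambda_d}\|(\partial P)X\|^2d\mu=\tfrac12\mathcal B(P,Y)\le\vartheta^3\ell.\tag{3.7}$$

*Step 4: telescoping.* From (3.5)–(3.7) and $\vartheta\le1/5$,
$$\mathcal B(Z)\le\tfrac52\vartheta^2(1+\vartheta^2)^3\mathcal B(\Delta)+10\vartheta^3\ell\le\vartheta^2\big(3\mathcal B(\Delta)+2\ell\big).$$
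Since $\Delta^2\preceq\hat S^2$, Lemma 3.1 also gives
$$\mathcal B(\Delta)=\mathcal B(P+\Delta)-\mathcal B(P)-2\mathcal B(P,\Delta)\le4\big(\Phi(U_+)-\Phi(U)\big)+4\ell.$$
Inserting these two bounds into (3.4) proves (3.3). The second assertion follows by summation and the first part of Lemma 3.1. ∎

### 3.2. Convergence

We impose an angle condition on the directions. The initial guesses remain arbitrary.

**Assumption 3.3.** There is $\kappa\in(0,1]$ such that $-\langle R_n,D_n\rangle\ge\kappa\,\ell(U_n,D_n)$ for all $n$. For the Euclidean choice we also require $\|D_n\|\ge\|R_n\|$.

The gradient method satisfies the Euclidean version with $\kappa=1$. For conjugate gradient or Newton directions, it can be enforced by rescaling and restarting.

**Theorem 3.4.** *Let Assumption 3.3 hold, and let $\vartheta\le\frac15\sqrt{2\beta\kappa}$, which is condition (1.3). Then*
$$E_n-E_*\le\tfrac43(E_0-E_*)\quad\text{for all }n,\qquad \sum_ng_n\le\frac3\beta(E_0-E_*).\tag{3.8}$$
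*For the Euclidean choice and $L=\lambda_d-\lambda_1$, the number of indices with $\|R_n\|\ge\epsilon$ is at most*
$$\frac{3(E_0-E_*)}{\beta\kappa\epsilon\,\min\{t_{\min}\epsilon,\ \vartheta,\ \kappa\epsilon/L\}}.$$
*In particular $R_n\to0$, and every accumulation point spans an invariant subspace of $A$.*

*Proof.* Since $\beta\le1/2$, we have $\vartheta\le1/5$, and Theorem 3.2 applies. Set
$$\Psi_n=\bar{\mathcal C}_n-E_*-6\vartheta^2\Phi(U_n).$$
By (2.5), (3.3) and $\ell(U_n,S_n)\le g_n/\kappa$,
$$\Psi_{n+1}\le\Psi_n-\Big(\beta-\frac{8\vartheta^2}\kappa\Big)g_n\le\Psi_n-\tfrac9{25}\beta g_n.\tag{3.9}$$
Lemma 3.1 gives $\Psi_0\le E_0-E_*$ and $\Psi_n\ge\frac{19}{25}(E_n-E_*)\ge0$. Both bounds in (3.8) follow. By (2.2), $h_n\le L\|D_n\|^2$, so (2.6) gives the count. ∎

**Remark 3.5.** For the gradient method with the Hessian based step, we have $\beta=1/2$ and $\kappa=1$. The radius $0.2$ is therefore valid for every symmetric matrix. Moreover,
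$$\|R_n\|_2=\big\|P_n^\perp\big(A-\tfrac12(\lambda_1+\lambda_d)I\big)U_n\big\|_2\le L/2.$$
If this radius is imposed in the spectral norm, then $t_n\ge2/(5L)$, and (3.8) yields
$$\sum_n\|R_n\|^2\le15L(E_0-E_*).$$
Up to a constant, this is the usual bound for the step size $1/L$, obtained here without knowing $L$ or evaluating the energy.

### 3.3. Sharpness

The dependence on $\eta$ and $\kappa$ in (1.3) cannot be removed. The obstruction appears even when the Hessian at the minimizer is a multiple of the identity.

**Theorem 3.6.** *Let $\alpha\in[0,1)$, and suppose that one of the following holds:*

1. *$0<\kappa\le1/2$, $0<\eta<1$ and $\vartheta\ge3\sqrt{\eta\kappa}$;*
2. *$0<\kappa<1$, $0<\eta\le\eta_\kappa$ and $\vartheta\ge C_\kappa\sqrt\eta$, for suitable positive constants $\eta_\kappa,C_\kappa$.*

*Then there are $a>0$, a point $U_0$, and directions satisfying the Euclidean version of Assumption 3.3, such that Algorithm 1 with $N=3$, $A=a\operatorname{diag}(0,0,0,1,1,1)$ and $t_n^{\rm initial}=1$ is periodic and never reaches a stationary point.*

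*Proof.* First take $a=1$. For $x\in\mathbb R^3$, let $U(x)$ have the columns $u_i=\cos x_i\,e_i+\sin x_i\,e_{i+3}$, and put $u_i'=du_i/dx_i$. Then $E=\frac12\sum_i\sin^2x_i$, and $R$ has the columns $\frac12\sin(2x_i)u_i'$.

Fix a sign and let $y=\pm(x_2,x_3,x_1)$. If $|y_i-x_i|<\pi/2$ for all $i$, the step $S$ with columns $\tan(y_i-x_i)u_i'$ leads to $U(y)$ and preserves the energy. By (2.3),
$$\begin{aligned}m&=\tfrac12\sum_i\tan^2(y_i-x_i)\,(\sin^2y_i-\sin^2x_i),\\ g&:=-\langle R,S\rangle=-\tfrac12\sum_i\tan(y_i-x_i)\sin2x_i.\end{aligned}\tag{3.10}$$
Iterating $x\mapsto y$ gives a periodic path on which $E$, $m$, $g$, $\|R\|$ and $\|S\|$ are constant. In particular $\mathcal C_n=E_n$, and the estimator equals $-m/g$. It suffices to arrange
$$g>0,\qquad -m/g\ge\eta,\qquad g\ge\kappa\|R\|\|S\|,\qquad\|S\|\le\vartheta.\tag{3.11}$$
Indeed, these conditions do not depend on $a$. If we choose $a$ so that $\|R\|=\|S\|$ and put $D_n=S_n$, then every guess $t_n=1$ is accepted.

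*Case 1.* Put $\sigma=\sqrt{6\eta\kappa}$, $c=(1+\sigma^2)^{-1/2}\in[\frac12,1]$ and $T=(1+c)\eta/\sigma$. Define $\delta,\xi\in(0,\pi/4)$ by $\tan2\delta=\sigma$ and $\tan2\xi=T$. Take the plus sign and
$$x=(\xi+\delta,\ \xi-\delta,\ \xi),\qquad\text{so that}\quad y-x=(-2\delta,\delta,\delta).$$
Since $\cos2\delta=c$ and $\tan\delta=c\sigma/(1+c)$, the addition formulas give
$$g=\frac{c\sigma^2(1+2c)}{2(1+c)}\cos2\xi,\qquad m=-\frac{c\sigma^3(1+2c)}{2(1+c)^2}\sin2\xi,$$
$$\|S\|^2=\sigma^2\,\frac{1+2c+3c^2}{(1+c)^2},\qquad \|R\|^2=\tfrac14\big((1+2c^2)T^2+2c^2\sigma^2\big)\cos^22\xi.$$
Thus $g>0$, $-m/g=T\sigma/(1+c)=\eta$, and $\|S\|^2\le\frac32\sigma^2=9\eta\kappa$. Because $1+2c+3c^2\le(1+2c)^2$,
$$\frac{\|R\|^2\|S\|^2}{g^2}\le\frac{(1+2c^2)T^2}{c^2\sigma^2}+2=\frac{(2+c^{-2})(1+c)^2}{36\kappa^2}+2.$$
The last numerator is convex in $c$, with values $13.5$ at $c=\frac12$ and $12$ at $c=1$. As $\kappa\le\frac12$, the right side is at most $\kappa^{-2}$. This proves (3.11).

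*Case 2.* Fix $p\in(0,1)$ with $(6+p^2)/(6+4p^2)>\kappa^2$. Take the minus sign and $x=\xi(1-p,1+p,1)$, where $\xi^2=2\eta/p^3$. As $\eta\to0$, expansion of (3.10) gives
$$m\sim-6p^3\xi^4,\qquad g\sim(6+p^2)\xi^2,\qquad\|S\|^2\sim(12+2p^2)\xi^2,\qquad\|R\|^2\sim(3+2p^2)\xi^2.$$
Hence $-m/(\eta g)\to12/(6+p^2)>1$ and $g^2/(\|R\|^2\|S\|^2)\to(6+p^2)/(6+4p^2)$. So (3.11) holds for small $\eta$, with $C_\kappa=6p^{-3/2}$. ∎

**Remark 3.7.** For $\alpha=0$ and $\eta,\kappa\le1/2$, the radii in Theorems 3.4 and 3.6 differ by a factor below 11. The values $\eta=10^{-4}$, $\alpha=0.85$ and $\vartheta=0.2$ used in [7] fall under Case 1 with $\kappa=1/2$. The directions constructed there meet all the conditions that [7] places on directions, so these parameter values are not safe for that class of methods. This is consistent with the theorem of [7], which concerns other radii.

## 4. Applications to electronic structure models

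### 4.1. Preconditioned directions

For a discretized Schrödinger operator, $\lambda_d$ grows under mesh refinement, and one uses a preconditioner. The Euclidean angle constant may then deteriorate. The energy choice in (3.2) avoids this. We shift $A$ so that $A\succ0$.

**Corollary 4.1.** *Let $M$ be symmetric with $A^{-1}\preceq M\preceq\chi A^{-1}$, and let $D_n=-P_n^\perp MR_n$. Put*
$$\Lambda=\lambda_N+3(E_0-E_*),\qquad\kappa=\tfrac12\sqrt{\lambda_1/(\chi\Lambda)}.$$
*If $E=E_A$ and (1.3) holds, then the number of indices with $\|A^{-1/2}R_n\|\ge\epsilon$ is at most*
$$\frac{3(E_0-E_*)}{\beta\min\{t_{\min}\epsilon^2,\ \kappa\vartheta\sqrt{\lambda_1}\,\epsilon,\ \kappa^2\epsilon^2\}}.$$

*Proof.* We verify Assumption 3.3 for the energy choice by induction. If it holds before index $n$, then (3.9) gives $E_n-E_*\le\frac43(E_0-E_*)$. By Cauchy interlacing, the largest eigenvalue of $U_n^TAU_n$ is at most $\lambda_N+2(E_n-E_*)\le\Lambda$.

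Drop the index and put $G=MR$, $r=\|A^{-1/2}R\|$ and $\nu=-\langle R,D\rangle=\langle R,MR\rangle$. Then $r^2\le\nu$ and $\|A^{1/2}G\|^2\le\chi\nu$. Since $D=-G+UU^TG$,
$$\|A^{1/2}\hat D\|^2\le\big(\|A^{1/2}G\|+\sqrt\Lambda\,\|U^TG\|\big)^2+\Lambda\|D\|^2.$$
The triangle inequality in $\mathbb R^2$ and $\|U^TG\|^2+\|D\|^2=\|G\|^2$ give
$$\|A^{1/2}\hat D\|\le\|A^{1/2}G\|+\sqrt\Lambda\,\|G\|\le2\sqrt{\Lambda/\lambda_1}\,\|A^{1/2}G\|.$$
Hence $\kappa\,\ell(U,D)\le\nu$, which completes the induction.

By (2.2), $h\le\|A^{1/2}\hat D\|^2$. The three cases of (2.7) therefore give $g\ge t_{\min}r^2$, $g\ge\kappa\vartheta\sqrt{\lambda_1}\,r$ and $g\ge\kappa^2r^2$, respectively. The count now follows from (3.8). ∎

Neither the radius nor the count involves $d$, $\lambda_d$ or an eigenvalue gap. Both are uniform over any family of meshes on which $\chi$, $1/\lambda_1$ and $\Lambda$ stay bounded.

### 4.2. Nonlinear energies

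Kohn–Sham energies have the form $E=E_A+F$. Suppose that $F\in C^3(\mathcal G^N)$. Our retraction agrees with geodesics to second order, so there is a constant $L_F$ such that
$$\|\nabla_GF(U)\|\le L_F,\qquad|\operatorname{err}_F(U,S)|\le L_F\|S\|^3\quad\text{for }\|S\|\le1/5.$$
Here $\operatorname{err}_F$ denotes the error (2.1) for the energy $F$. A fixed radius then guarantees an accuracy that does not depend on $A$.

**Proposition 4.2.** *Let $E=E_A+F$, and impose the radius in the Frobenius norm. Assume (1.3) and the Euclidean version of Assumption 3.3, with $R_n=\nabla_GE(U_n)$. Then*
$$\liminf_{n\to\infty}\|R_n\|\le\frac{25L_F\vartheta^2}{\beta\kappa}.$$

*Proof.* Apply Theorem 3.2 to $E_A$, whose gradient has norm at most $\|R_n\|+L_F$. Adding the error of $F$ gives
$$|\operatorname{err}(U_n,S_n)|\le\vartheta^2\Big((8\|R_n\|+9L_F)\|S_n\|+6\big(\Phi(U_{n+1})-\Phi(U_n)\big)\Big).$$
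Suppose that $\|R_n\|\ge\epsilon>25L_F\vartheta^2/(\beta\kappa)$ for all large $n$. As in (3.9), the bounded sequence $\bar{\mathcal C}_n-6\vartheta^2\Phi(U_n)$ then decreases at each such step by at least
$$\Big(\tfrac9{25}\beta-\frac{9L_F\vartheta^2}{\kappa\epsilon}\Big)g_n.$$
The bracket is positive, and $g_n$ is bounded away from zero by (2.6). This is a contradiction. ∎

The right side of this bound cannot be replaced by zero, however small the radius is.

**Theorem 4.3.** *Suppose that either*

1. *$N=1$, and $F$ is real analytic but is not the restriction of a quadratic form; or*
2. *$1\le N<d$, and $F(U)=\frac12\rho^TK\rho$ is a Hartree energy, with $\rho=\operatorname{diag}(UU^T)$ and $K\succ0$.*

*Then for every sufficiently small $\vartheta>0$ there are a symmetric $A$ and a point $U_0$ with the following property. For $E=E_A+F$, $D_n=-R_n$, $t_n^{\rm initial}=\infty$ and any $\eta,\alpha$, Algorithm 1 alternates between two nonstationary points of $\mathcal G^N$.*

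The proof is given in Appendix A. Together with Theorem 3.4, it yields a characterization for $N=1$ and analytic $F$. All small radii work for all $A$ if and only if $F$ is itself a quadratic form.

## 5. Concluding remarks

We have shown that, for symmetric eigenvalue problems, the radius of the adaptive strategy can be chosen from the parameters of the method alone. For fixed $\alpha$, the largest such radius has order $\sqrt{\eta\kappa}$ when $\kappa\le1/2$. It has order $\sqrt\eta$ as $\eta\to0$ for each fixed $\kappa<1$. A tiny Armijo parameter is harmless when the test uses true energies, but it shrinks the safe radius when the test uses the model. This favors a moderate $\eta$, although we have not tested that choice numerically.

Two questions remain open. We do not know whether the factor $1-\alpha$ in (1.3) is necessary. Also, the orbits in Theorem 3.6 use directions that differ from the negative gradient, so the gradient method itself may admit an absolute radius independent of $\eta$. For the Barzilai–Borwein method with $\eta=10^{-4}$ and $\alpha=0.85$, Theorem 3.4 certifies the radius $10^{-3}$ on all eigenvalue problems, and leaves the radius $0.2$ undecided.

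## Appendix A. Proof of Theorem 4.3

For an orthonormal basis $v_1,\dots,v_d$, consider the geodesic
$$U(x)=(u(x),v_2,\dots,v_N),\qquad u(x)=\cos x\,v_1+\sin x\,v_{N+1}.$$
Put $f(x)=F(U(x))$ and $w=f''+4f$. The function $w$ is constant exactly when $f\in\operatorname{span}\{1,\cos2x,\sin2x\}$.

We first choose the basis so that $w$ is not constant. In case 1, if this were impossible, the homogeneous extension of $F$ of degree two would be quadratic on every plane. It would then be continuous and satisfy the parallelogram law, and so be a quadratic form by polarization [9]. In case 2, take the coordinate basis. Then $\rho(x)$ is a constant vector plus $\frac12\cos2x\,(v_1-v_{N+1})$, and $K\succ0$ gives $f$ a nonzero $\cos4x$ coefficient.

Since $w$ is analytic, periodic and nonconstant, it increases strictly just before a maximum point and decreases strictly just after it. Let $\delta=\arctan\vartheta<\pi/4$ be small enough. The intermediate value theorem gives $x_0$ and $x_1=x_0+\delta$ with
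$$w(x_0)=w(x_1)<w(x)\qquad\text{for }x_0<x<x_1.$$

As $\sin2\delta\ne0$, for each $\epsilon\ge0$ there are unique $a_1,a_2$ such that $\varphi=f+a_1\cos2x+a_2\sin2x$ satisfies
$$\varphi'(x_0)=-\epsilon,\qquad\varphi'(x_1)=\epsilon.$$
Take $\epsilon=0$ first. Multiply $\varphi'''+4\varphi'=w'$ by $\sin2(x_1-x)$ and by $\sin2(x-x_0)$, and integrate by parts. This gives
$$\varphi''(x_0)\sin2\delta=-2\int_{x_0}^{x_1}\big(w(x)-w(x_0)\big)\cos2(x_1-x)\,dx<0,$$
$$\varphi''(x_1)\sin2\delta=-2\int_{x_0}^{x_1}\big(w(x)-w(x_0)\big)\cos2(x-x_0)\,dx<0.$$
By continuity, we can fix $\epsilon>0$ for which both second derivatives are still negative.

Choose the block of $A$ on $\operatorname{span}\{v_1,v_{N+1}\}$ so that $\frac12u(x)^TAu(x)=a_1\cos2x+a_2\sin2x$. The other entries are chosen as follows.

- In case 1, the vectors $u(x_0)$ and $u(x_1)$ are independent. For each $k\ge3$, choose $v_k^TAv_1$ and $v_k^TAv_2$, and their symmetric counterparts, so that the $v_k$ component of $\nabla_GE$ vanishes at both points. Set the remaining entries to zero.
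- In case 2, set all other entries to zero. The Euclidean gradient is $(A+2\operatorname{Diag}(K\rho))U$. The matrix in parentheses preserves $\operatorname{span}\{v_1,v_{N+1}\}$ and every other coordinate axis, so $\nabla_GE$ is tangent to the geodesic.

In both cases $E(U(x))=\varphi(x)$, and
$$\nabla_GE(U(x_0))=-\epsilon U'(x_0),\qquad\nabla_GE(U(x_1))=\epsilon U'(x_1).$$
The curvature along the gradient is negative at both points. The step therefore has full length $\vartheta$, whether or not the test accepts it. It has rank one, so the two choices of $|\cdot|$ agree. Since $\vartheta=\tan\delta$, the step $\vartheta U'(x_0)$ leads to $U(x_1)$, and the step $-\vartheta U'(x_1)$ leads back to $U(x_0)$. ∎
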